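\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Asymptotic Normality of GMM Estimators for Gaussian Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the GMM estimator that Barboza and Viens built from filtered observations of a stationary Gaussian process, and we give an elementary proof of its consistency, rates of convergence and asymptotic normality. Two Gaussian integrations by parts yield a recursion for the moments of the estimating equations, whose remainder is controlled by the triangle inequality. A deterministic lemma on nearest points carries the conclusions over to the estimator. The identifiability condition must be placed on the filtered variances, and we show that the theorem is false without this correction. The conditions are then verified for the three parameters of the fractional Ornstein--Uhlenbeck process, for every $H\in(0,1)$ and a small fixed sampling step.

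\medskip
\noindent\textbf{MSC:} Primary 62M09, 62F12; secondary 60F05.

\noindent\textbf{Keywords:} Method of Moments, Gaussian integration by parts, fractional Ornstein--Uhlenbeck process.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This article is concerned with estimating finitely many parameters in the spectral density of a stationary Gaussian process. The data come from one path, sampled with a fixed step, and the number $N$ of observations tends to infinity. The motivating example is the stationary fractional Ornstein--Uhlenbeck (fOU) process with unknown memory, drift and scale.

Likelihood methods for such models are classical, even under long memory (see \cite{Dahlhaus}). Barboza and Viens \cite{BV} proposed instead to match the empirical and theoretical variances of several filtered versions of the path, following Hansen's Generalized Method of Moments (GMM) \cite{Hansen}. Their main result \cite[Theorem 2.3]{BV} is the asymptotic normality of this estimator, and it is accompanied by strong consistency and by mean-square and almost sure rates. Their proofs combine the ergodicity of Gaussian processes, a vector version \cite{BBL} of the Breuer--Major theorem \cite{BM}, the equivalence of norms on a Wiener chaos, and two theorems of Newey and McFadden \cite{NM} on extremum estimators.

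The probabilistic core is a central limit theorem for quadratic variations, for which several proofs are known. Breuer and Major computed moments by counting diagrams. The Malliavin--Stein method integrates by parts once, and must then estimate the variance of a new quadratic form (see \cite{NPbook}). The shortest route we know diagonalizes the covariance matrix, bounds its largest eigenvalue, and proves a limit theorem for the resulting array of chi-square variables; see Istas and Lang \cite{IL} and Viitasaari \cite{Vii}. Kubilius \cite{Kub} carries this out for two variations jointly, by expanding a Laplace transform. He assumes bounded absolute row sums of the covariance matrix, which is more than is available here, although his argument can be adapted.

For the fOU process there is the further question of whether the moments determine the parameters. The argument in \cite[Lemma B.2]{BV} differentiates a small-lag approximation of the autocovariance. Haress and Hu \cite{HH} estimate the three parameters from three sample covariances, and support the nondegeneracy of their Jacobian numerically. Haress and Richard \cite{HR} prove identifiability for a small step when one of the three parameters is known.

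In the present article we integrate by parts twice. The main term is then a constant, and the remainder is a weighted sum of squared Gaussian variables that is small enough to be bounded term by term. The resulting recursion \eqref{eq:rec} gives the variance, the normal limit and all the moment bounds at once. It needs no diagrams, chaos theory, diagonalization, eigenvalue estimate or transform. On the statistical side we regard the estimator as a nearest point, which removes the preliminary consistency proof, the score equation and the Jacobians at random points. Beyond elementary inequalities, the main theorem uses only the moment criterion for convergence to a normal law, the Cram\'er--Wold device and Slutsky's lemma.

Both ideas have precedents. The two quantities in our recursion are finite-dimensional cases of those in the limit theorem of Nourdin and Nualart for double Skorohod integrals \cite{NN}, and repeated integration by parts underlies the cumulant formulas of \cite{NPcum}. Neufcourt and Viens \cite{NV} showed that third moments govern the normal convergence of a stationary quadratic variation. The truncation in \eqref{eq:split} is standard in proofs of the Breuer--Major theorem. Comparing a minimum distance problem with its linearization goes back to Birch \cite{Birch} and to Pakes and Pollard \cite{PP}. Our contribution is the reduction of the whole theorem to these two short steps, together with a proof of identifiability for the fOU process.

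The statements in \cite{BV} need three corrections, which no proof can avoid. First, identifiability is assumed there for the autocovariances, whereas the estimator sees only the filtered variances. Under the printed hypotheses it can be inconsistent. Second, the rates require the square-integrability assumption of the main theorem, which is used in their proof but omitted from their statement. Third, the closed formula for the limiting covariance contains a slip. Apart from these corrections we prove the three general theorems of \cite{BV} in full, and with fewer smoothness assumptions.

Section \ref{sec:general} introduces the estimator and gives the general results, and Section \ref{sec:fou} applies them to the fOU process. The lemmas are proved in Appendix \ref{app:proofs}. Appendix \ref{app:fail} justifies the changes in the hypotheses and is not used elsewhere.

\section{Joint Estimation of Gaussian Stationary processes}\label{sec:general}

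Let $\Theta\subset\R^p$ be compact, and let $f_\theta$, $\theta\in\Theta$, be spectral densities on $\R$, with autocovariances $\rho_\theta(s)=\int_\R e^{\ii sx}f_\theta(x)\,dx$. At the times $t_k=k\alpha$, $0\le k\le N$, we observe a real centered stationary Gaussian process $X$ with density $f_{\theta_0}$. The step $\alpha>0$ is fixed and $\theta_0$ is an interior point of $\Theta$.

\begin{definition}
A filter of order $l\ge0$ is a real vector $(a_0,\dots,a_L)$ whose polynomial $P(z)=\sum_qa_qz^q$ vanishes at $z=1$ with multiplicity exactly $l$.
\end{definition}

Fix $L\ge p$ filters $(a^i_q)_q$, with orders $l_i$ and polynomials $P_i$. The filtered processes and their variances under $\theta$ are
\[
\varphi_i(t):=\sum_{q=0}^La^i_qX_{t-\alpha q},\qquad
V_i(\theta):=\sum_{k=0}^LB_{ik}\,\rho_\theta(\alpha k),\qquad 1\le i\le L,
\]
where the $L\times(L+1)$ matrix $B$ is defined by $|P_i(e^{\ii u})|^2=\sum_kB_{ik}\cos ku$. Write $V=(V_1,\dots,V_L)'$ and $n=N-L+1$, and set
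\[
Y_N:=\frac1n\sum_{k=L}^N\bigl(\varphi_i(t_k)^2-V_i(\theta_0)\bigr)_{1\le i\le L},\qquad
g_0(\theta):=V(\theta_0)-V(\theta).
\]
Thus $Y_N+g_0(\theta)$ is the vector of empirical variances minus $V(\theta)$. Given a symmetric positive-definite matrix $A$, let $\|y\|_A^2=y'Ay$ and
\[
M(y):=\operatorname*{argmin}_{\theta\in\Theta}\|y+g_0(\theta)\|_A,\qquad y\in\R^L.
\]
The GMM estimator is any measurable choice of $\hat\theta_N\in M(Y_N)$. Comparing a minimizer with $\theta_0$ gives
\begin{equation}\label{eq:basic}
\|g_0(\vartheta)\|_A\le\|y+g_0(\vartheta)\|_A+\|y\|_A\le2\|y\|_A,\qquad \vartheta\in M(y).
\end{equation}

\begin{assumption}[Identifiability]\label{as:id}
The map $V$ is continuous on $\Theta$, and $V(\theta)\ne V(\theta_0)$ for $\theta\neq\theta_0$.
\end{assumption}

\begin{assumption}[Rank]\label{as:rank}
The map $V$ is differentiable at $\theta_0$, and $G:=-\nabla_\theta V(\theta_0)$ has rank $p$.
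\end{assumption}

The second assumption says exactly that the matrix
\[
\C:=(G'AG)^{-1}G'A,
\]
which appears in the statement of \cite[Theorem 2.3]{BV}, is defined.

\begin{remark}
In \cite{BV} the autocovariance is taken to be continuously differentiable in $\theta$, the map $\theta\mapsto(\rho_\theta(\alpha k))_{0\le k<p}$ is injective, and $\rank B\ge p$. These conditions serve to derive the two properties above, but the derivation overlooks the kernel of $B$. Proposition \ref{prop:counter} gives a counterexample, and Proposition \ref{prop:necessary} shows why the condition belongs on $V$. The conditions of \cite{BV} do imply Assumption \ref{as:id} when $V$ determines the first $p$ autocovariances, for instance when the filters include the finite differences of orders $0,\dots,p-1$. They also imply it whenever $\C$ is defined and $\Theta$ is a small enough ball around $\theta_0$. For a tempered fractional Brownian motion, injectivity after multiplication by $B$ is examined separately in \cite{EN}.
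\end{remark}

\subsection{Consistency}

Consistency requires no rate of decay of the correlations.

\begin{lemma}\label{lem:lln}
$Y_N\to0$ almost surely.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{theorem}[Strong Consistency]\label{thm:cons}
Under Assumption \ref{as:id}, $\hat\theta_N\to\theta_0$ almost surely.
\end{theorem}
\begin{proof}
By \eqref{eq:basic} and Lemma \ref{lem:lln}, $g_0(\hat\theta_N)\to0$ almost surely. Every limit point of $\hat\theta_N$ in the compact set $\Theta$ is then a zero of $g_0$, so it equals $\theta_0$.
\end{proof}

\subsection{Asymptotic Normality}

This subsection does not depend on the previous one. The sampled process has spectral density $\bar f(u):=\alpha^{-1}\sum_{m\in\Z}f_{\theta_0}((u+2\pi m)/\alpha)$ on $(-\pi,\pi)$, and therefore
\begin{equation}\label{eq:r}
r_{ij}(k):=E[\varphi_i(t+\alpha k)\varphi_j(t)]
=\int_{-\pi}^\pi e^{\ii ku}P_i(e^{-\ii u})P_j(e^{\ii u})\bar f(u)\,du .
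\end{equation}
The following is Assumption 2.3 of \cite{BV}, with frequencies scaled to $(-\pi,\pi)$.

\begin{assumption}\label{as:L2}
For all $i,j$, the function $\min(1,|u|^{l_i+l_j})\bar f(u)$ belongs to $L^2(-\pi,\pi)$.
\end{assumption}

Since $|P_i(e^{\ii u})|$ is at most a constant times $\min(1,|u|^{l_i})$, this assumption and Bessel's inequality show that
\begin{equation}\label{eq:Omega}
\Omega_{ij}:=2\sum_{k\in\Z}r_{ij}(k)^2
\end{equation}
is finite.\footnote{This is the expression reached in the proof of \cite[Lemma 2.4]{BV}. Its rearrangement in \cite[(2.8)]{BV} is not equal to it: for the filter $(1,0,\dots,0)$ that formula gives $8\sum_k\rho_{\theta_0}(\alpha k)^2$ instead of $2\sum_k\rho_{\theta_0}(\alpha k)^2$.} We use the assumption in no other way.

We now derive the recursion, which holds without any of the assumptions. Fix $c\in\R^L$. For each of the $nL$ pairs $\mu=(i,k)$ with $1\le i\le L$ and $L\le k\le N$, put $\zeta_\mu=\varphi_i(t_k)$ and $c_\mu=c_i$. With $s_{\mu\nu}=E[\zeta_\mu\zeta_\nu]$,
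\[
F_N:=\sqrt n\,c'Y_N=\frac1{\sqrt n}\sum_\mu c_\mu(\zeta_\mu^2-s_{\mu\mu}).
\]
Let $\partial_\mu:=\sum_\nu s_{\mu\nu}\,\partial/\partial\zeta_\nu$. Gaussian integration by parts states that $E[\zeta_\mu U]=E[\partial_\mu U]$ for every polynomial $U$ in these variables. (It follows from the one-dimensional formula on writing $\zeta$ as a linear image of independent standard normals.) Applying it to $\zeta_\mu U$ and then to $\partial_\mu U$, we get
\begin{equation}\label{eq:ibp}
E[(\zeta_\mu^2-s_{\mu\mu})U]=E[\partial_\mu^2U].
\end{equation}
Observe that
\[
\partial_\mu F_N=\frac2{\sqrt n}\sum_\nu c_\nu s_{\mu\nu}\zeta_\nu
\quad\text{is Gaussian, and}\quad
\partial_\mu^2F_N=\frac2{\sqrt n}\sum_\nu c_\nu s_{\mu\nu}^2
\quad\text{is constant.}
\]
Take $U=F_N^m$ in \eqref{eq:ibp}, multiply by $c_\mu/\sqrt n$ and sum over $\mu$. For $m\ge1$ this gives
\begin{equation}\label{eq:rec}
E[F_N^{m+1}]=m\,v_N\,E[F_N^{m-1}]+m(m-1)\,E[R_NF_N^{m-2}],
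\end{equation}
where the last term is absent if $m=1$, and
\begin{align}
v_N&:=\frac2n\sum_{\mu,\nu}c_\mu c_\nu s_{\mu\nu}^2
=2\sum_{i,j}c_ic_j\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)r_{ij}(k)^2,\label{eq:v}\\
R_N&:=\frac1{\sqrt n}\sum_\mu c_\mu(\partial_\mu F_N)^2.\label{eq:R}
\end{align}
Without its last term, \eqref{eq:rec} is the recursion for the moments of a normal law. The next lemma follows by showing that this term is negligible.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{as:L2}, $\sqrt N\,Y_N\xrightarrow{d}\mathcal N(0,\Omega)$, and $E\|Y_N\|^q=O(N^{-q/2})$ for every $q>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

The passage from $Y_N$ to $\hat\theta_N$ is deterministic.

\begin{lemma}\label{lem:nearest}
Under Assumptions \ref{as:id} and \ref{as:rank}:
\begin{itemize}
\item[(i)] there is a constant $K$ such that $\|\vartheta-\theta_0\|\le K\|y\|$ for all $y\in\R^L$ and $\vartheta\in M(y)$;
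\item[(ii)] $\vartheta-\theta_0=-\C y+o(\|y\|)$ as $y\to0$, uniformly in $\vartheta\in M(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

Part (i) gives the rates, and part (ii) gives the main theorem.

\begin{theorem}\label{thm:rates}
Under Assumptions \ref{as:id}--\ref{as:L2}:
\begin{itemize}
\item[(i)] $E\|\hat\theta_N-\theta_0\|^q=O(N^{-q/2})$ for every $q>0$, so the mean squared error is $O(N^{-1})$;
\item[(ii)] $N^\gamma\|\hat\theta_N-\theta_0\|\to0$ almost surely for every $\gamma<\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemmas \ref{lem:moments} and \ref{lem:nearest}(i) give (i). If $q(\frac12-\gamma)>1$, the series $\sum_N(N^\gamma\|\hat\theta_N-\theta_0\|)^q$ therefore has finite expectation, and its terms tend to zero almost surely.
\end{proof}

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Under Assumptions \ref{as:id}--\ref{as:L2},
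\[
\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\C\,\Omega\,\C').
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:moments}, $\sqrt N\,Y_N$ is tight, so Lemma \ref{lem:nearest}(ii) gives $\sqrt N(\hat\theta_N-\theta_0)=-\C\sqrt N\,Y_N+o_P(1)$. The conclusion follows from Lemma \ref{lem:moments} and Slutsky's lemma.
\end{proof}

\subsection{Practical Considerations}\label{sec:practical}

Under Assumption \ref{as:L2}, Parseval's identity applied to \eqref{eq:r} gives
\begin{equation}\label{eq:pd}
c'\Omega c=4\pi\int_{-\pi}^\pi\Bigl(\sum_ic_i|P_i(e^{\ii u})|^2\Bigr)^2\bar f(u)^2\,du .
\end{equation}
Hence $\Omega$ is invertible if $\rank B=L$ and $X$ is not identically zero. The usual choice $A=\Omega^{-1}$ is then available, and it gives the covariance $(G'\Omega^{-1}G)^{-1}$. Filters of distinct orders always have $\rank B=L$, because $|P_i(e^{\ii u})|^2$ vanishes at $u=0$ to order exactly $2l_i$.

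One may also replace $A$ by random symmetric matrices $A_N$ with eigenvalues in a fixed compact subset of $(0,\infty)$. Then \eqref{eq:basic} holds in the Euclidean norm with another deterministic constant, so Theorems \ref{thm:cons} and \ref{thm:rates} persist. If $A_N\to A$ in probability, so does Theorem \ref{thm:main}, since the limit taken in \eqref{eq:compare} below is unchanged when the weight matrix varies with $m$ and tends to $A$.

\section{Application to the fractional Ornstein--Uhlenbeck process}\label{sec:fou}

\subsection{Introduction}

The fOU process is the stationary solution of $dX_t=-\lambda X_t\,dt+\sigma\,dB^H_t$, where $B^H$ is a fractional Brownian motion. With $\theta=(H,\lambda,\sigma)$, its spectral density is (see \cite{CKM})
\begin{equation}\label{eq:fou}
f_\theta(x)=\sigma^2c_H\frac{|x|^{1-2H}}{\lambda^2+x^2},\qquad
c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\end{equation}
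In this section $\Theta$ is any compact subset of $(0,1)\times(0,\infty)^2$. We use $L\ge3$ filters of positive orders with $\rank B=L$. This covers the finite differences of orders $1,\dots,L$ chosen in \cite{BV}, and for $L=3$ it is the rank condition of that paper. We make no claim when $\rank B<L$.

\subsection{Consistency}

As in \cite{BV} the step must be small, but we do not need the numerical upper bound on $\lambda$ imposed there.

\begin{lemma}\label{lem:ident}
There is $\alpha_0>0$, depending only on $\Theta$, such that for $0<\alpha\le\alpha_0$ the map $V$ is continuously differentiable and injective on $\Theta$, with a derivative of rank $3$ at every point.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Asymptotic Normality}

\begin{proposition}\label{prop:fou}
Fix $0<\alpha\le\alpha_0$ and a positive-definite matrix $A$. For every interior point $\theta_0$ of $\Theta$, the GMM estimator of $(H,\lambda,\sigma)$ satisfies the conclusions of Theorems \ref{thm:cons}, \ref{thm:rates} and \ref{thm:main}.
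\end{proposition}
\begin{proof}
Lemma \ref{lem:ident} gives Assumptions \ref{as:id} and \ref{as:rank}. By \eqref{eq:fou}, the terms with $m\ne0$ in the series for $\bar f$ are $O(|m|^{-1-2H})$ uniformly in $u$. Hence $\bar f(u)=O(1+|u|^{1-2H})$. Since $l_i+l_j\ge2$, the functions in Assumption \ref{as:L2} are bounded.
\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:lln}}

By Birkhoff's theorem, the averages of an integrable stationary sequence converge almost surely, so $Y_N$ has an almost sure limit. The Riemann--Lebesgue lemma applied to \eqref{eq:r} gives $r_{ij}(k)\to0$ as $|k|\to\infty$. Hence \eqref{eq:rec} with $m=1$ and \eqref{eq:v} give $E[(c'Y_N)^2]=v_N/n\to0$ for every $c$, and the limit is zero. \qed

\subsection*{Proof of Lemma \ref{lem:moments}}

By \eqref{eq:v} and dominated convergence, $v_N\to v:=c'\Omega c$. To bound $R_N$, note that every row of $(s_{\mu\nu})$ satisfies
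\[
\sum_\nu s_{\mu\nu}^2\le S:=\sum_{i,j}\sum_{k\in\Z}r_{ij}(k)^2<\infty,\qquad
\sum_\nu|s_{\mu\nu}|\le T_n:=\sum_{i,j}\sum_{|k|<n}|r_{ij}(k)|.
\]
We have $T_n=o(\sqrt n)$, as we see by letting first $n$ and then $k_0$ tend to infinity in the Cauchy--Schwarz bound
\begin{equation}\label{eq:split}
\frac1{\sqrt n}\sum_{|k|<n}|r_{ij}(k)|
\le\frac1{\sqrt n}\sum_{|k|\le k_0}|r_{ij}(k)|+\Bigl(2\sum_{|k|>k_0}r_{ij}(k)^2\Bigr)^{1/2}.
\end{equation}
By Cauchy--Schwarz again,
\[
E[(\partial_\mu F_N)^2]\le\frac{4\|c\|^2}n\sum_\nu|s_{\mu\nu}|\sum_\kappa|s_{\mu\kappa}s_{\nu\kappa}|
\le\frac{4\|c\|^2S\,T_n}n .
\]
Since $\partial_\mu F_N$ is a centered Gaussian variable, the $L^q$ norm of its square is its variance times a constant depending only on $q$. The triangle inequality over the $nL$ terms of \eqref{eq:R} now gives
\[
\|R_N\|_{L^q}=O(T_n/\sqrt n)\longrightarrow0\qquad\text{for every }q\in[1,\infty).
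\]

Let $Z\sim\mathcal N(0,v)$. We show by induction that each moment of $F_N$ converges to that of $Z$. This holds up to order $2$, because $E[F_N]=0$ and $E[F_N^2]=v_N$. Suppose that it holds up to order $m\ge2$. One of $m-1$ and $m$ is even, so $\|F_N\|_{L^{m-1}}$ is bounded, and H\"older's inequality gives
\[
|E[R_NF_N^{m-2}]|\le\|R_N\|_{L^{m-1}}\|F_N\|_{L^{m-1}}^{m-2}\longrightarrow0 .
\]
Then \eqref{eq:rec} yields $E[F_N^{m+1}]\to m\,v\,E[Z^{m-1}]=E[Z^{m+1}]$.

A normal law, degenerate or not, is determined by its moments, so $F_N\to Z$ in distribution. Since $c$ is arbitrary and $n/N\to1$, the first claim follows by the Cram\'er--Wold device. The second follows from the boundedness of the even moments of $F_N$ when $c$ is a coordinate vector. \qed

\subsection*{Proof of Lemma \ref{lem:nearest}}

(i) We have $g_0(\theta)=G(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ with $G$ injective. The ratio $\|g_0(\theta)\|_A/\|\theta-\theta_0\|$ is therefore bounded away from zero on a punctured open ball around $\theta_0$. Outside that ball it is continuous and positive on a compact set. So it is bounded away from zero on $\Theta\setminus\{\theta_0\}$, and (i) follows from \eqref{eq:basic}.

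(ii) Let $\vartheta_m\in M(y_m)$ with $0<\varepsilon_m:=\|y_m\|\to0$. By (i), every subsequence has a further subsequence along which $y_m/\varepsilon_m\to z$ and $(\vartheta_m-\theta_0)/\varepsilon_m\to h$ for some $z$ and $h$. It suffices to show that $h=-\C z$. For any $x\in\R^p$, the point $\theta_0+\varepsilon_mx$ eventually lies in $\Theta$, and then
\begin{equation}\label{eq:compare}
\|y_m+g_0(\vartheta_m)\|_A\le\|y_m+g_0(\theta_0+\varepsilon_mx)\|_A .
\end{equation}
Dividing by $\varepsilon_m$ and passing to the limit gives $\|z+Gh\|_A\le\|z+Gx\|_A$. Thus $h$ solves a linear least squares problem, whose unique solution is $-\C z$. \qed

\subsection*{Proof of Lemma \ref{lem:ident}}

Put $w_k:=(\rho_\theta(0)-\rho_\theta(\alpha k))/k^2$. The rows of $B$ sum to $|P_i(1)|^2=0$ and $\rank B=L$, so $V$ is an invertible linear image of $(w_1,\dots,w_L)$. It is enough to show that each $w_k$ is $C^1$, and that $(w_1,w_2,w_3)$ is injective on $\Theta$ with invertible derivative.

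Let $\chi(y)=(1-\cos y)/y^2$, with $\chi(0)=\frac12$. For $0<\beta<2$ and $z\ge0$ define
\[
I(\beta):=\int_0^\infty\chi(y)y^{\beta-1}dy,\qquad
J(\beta,z):=\frac1{I(\beta)}\int_0^\infty\chi(zy)\frac{y^{\beta-1}}{1+y^2}\,dy .
\]
We use the coordinates
\[
\beta=2-2H,\qquad\delta=(\lambda\alpha)^\beta,\qquad\tau=2\sigma^2c_H\alpha^{2H}I(\beta),
\]
which define a diffeomorphism of $(0,1)\times(0,\infty)^2$ onto $(0,2)\times(0,\infty)^2$. From \eqref{eq:fou} and the substitution $y=\alpha x$,
\[
w_k=\frac{\tau}{I(\beta)}\int_0^\infty\chi(ky)y^{\beta-1}
\Bigl(1-\frac{(\lambda\alpha)^2}{(\lambda\alpha)^2+y^2}\Bigr)dy=\tau\,u_k(\beta,\delta),
\]
where
\[
u_k(\beta,\delta):=k^{-\beta}-\delta\,J(\beta,k|\delta|^{1/\beta}).
\]

The functions $\chi(y)$ and $y\chi'(y)$ are bounded. By dominated convergence, $J$, $\partial_\beta J$ and $z\partial_zJ$ are continuous up to $z=0$, where the last one vanishes. For $\delta\ne0$ and $z=k|\delta|^{1/\beta}$,
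\[
\partial_\delta u_k=-J-\frac{z\partial_zJ}{\beta},\qquad
\partial_\beta u_k=-k^{-\beta}\log k-\delta\,\partial_\beta J+\frac{\delta\log|\delta|}{\beta^2}\,z\partial_zJ .
\]
Both expressions extend continuously to $\delta=0$, so $u_k$ is $C^1$ on $(0,2)\times\R$.

Near the line $\delta=0$, on which $u_1=1$, consider $\Psi:=(u_2/u_1,u_3/u_1)$. On this line $\Psi=(2^{-\beta},3^{-\beta})$ is injective, and
\[
\partial_\beta(u_k/u_1)=-k^{-\beta}\log k,\qquad
\partial_\delta(u_k/u_1)=-J(\beta,0)(1-k^{-\beta}).
\]
The quotient of the second derivative by the first is $J(\beta,0)\int_0^\beta k^t\,dt$. As $J(\beta,0)>0$, it takes different values at $k=2$ and $k=3$, so the derivative of $\Psi$ is invertible on the line.

Let $D$ be the compact set of values of $\beta$ on $\Theta$. For small $\delta_0>0$, we have $u_1>0$ and $\Psi$ has invertible derivative on $D\times[0,\delta_0]$. It is also injective there if $\delta_0$ is small enough. Otherwise there would be pairs of distinct points with equal images converging to two points of $D\times\{0\}$. These limits would coincide, by injectivity on the line, contradicting the inverse function theorem.

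Finally choose $\alpha_0$ so that $(\lambda\alpha_0)^\beta\le\delta_0$ on $\Theta$. Since $(w_1,w_2,w_3)=\tau u_1\cdot(1,\Psi)$, the lemma follows. \qed

\section{Behavior of $\hat\theta_N$ when the assumptions fail}\label{app:fail}

We first show that Theorems 2.1--2.3 of \cite{BV} do not hold under their printed hypotheses, whichever minimizer is chosen.

\begin{proposition}\label{prop:counter}
There is a model with $p=1$ and $L=\rank B=2$ in which $f_\theta(x)$ is smooth, $\partial_\theta\rho_\theta(0)>0$, $\nabla_\theta V$ never vanishes and Assumption \ref{as:L2} holds, but $\hat\theta_N$ does not converge to $\theta_0$ in probability.
\end{proposition}
\begin{proof}
Take $\alpha=1$, $A$ the identity, $\Theta=[-4,4]$, $\theta_0=0$, and the filters $(1,-1,0)$ and $(1,-2,1)$. For positive $d_1,d_2,d_3$, the autocovariance $\rho(t)=\sum_jd_je^{-j|t|}$ has a smooth spectral density, and $\bar f$ is bounded. The map $d\mapsto(\rho(0),\rho(1),\rho(2))$ is given by a Vandermonde matrix, while $V_1=2\rho(0)-2\rho(1)$ and $V_2=6\rho(0)-8\rho(1)+2\rho(2)$. Hence $d\mapsto(\rho(0),V_1,V_2)$ is a linear bijection. For small $\eta>0$ we can therefore choose $d(\theta)$ smooth and near $(1,1,1)$ so that
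\[
\rho_\theta(0)=3+\eta\theta,\qquad V(\theta)-V(0)=\psi(\theta):=\eta(\sin\theta,\sin2\theta).
\]
This model has the listed regularity properties, and $\psi(\hat\theta_N)$ is a point of the figure-eight curve $\psi(\Theta)$ nearest to $Y_N$.

Suppose that $y_1y_2<0$. If $0<|\theta|<\pi/2$, one coordinate of $\psi(\theta)$ has the opposite sign to that of $y$. Changing that sign gives a point of the curve strictly nearer to $y$. Nor is $\psi(0)=\psi(\pi)$ nearest, since the derivative of $\|y-\psi(\theta)\|^2$ at $\theta=\pi$ is $2\eta(y_1-2y_2)\ne0$. Thus $|\hat\theta_N|\ge\pi/2$ whenever the coordinates of $Y_N$ have opposite signs. This event has a positive limiting probability, by Lemma \ref{lem:moments} and \eqref{eq:pd}.
\end{proof}

The obstruction is general. The next result shows that, for filters with $\rank B=L$, the theorem can hold at every interior parameter only if $V$ is injective on the interior of $\Theta$.

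\begin{proposition}\label{prop:necessary}
Let $\rank B=L$. Suppose that $\theta_0\ne\theta_1$ have nonzero spectral densities satisfying Assumption \ref{as:L2}, and that $V(\theta_0)=V(\theta_1)$. Then no sequence of Borel functions of the $L$ empirical variances is a consistent estimator at both points.
\end{proposition}
\begin{proof}
The statistic $\sqrt N\,Y_N$ is the same for both parameters. By Lemma \ref{lem:moments} and \eqref{eq:pd}, it has a nondegenerate normal limit $\Pi_j$ under $\theta_j$. For vectors with components in fixed Wiener chaoses, such as centered Gaussian quadratic forms, convergence in law to a nondegenerate normal implies convergence in total variation \cite{NPoly}. Let $E_N$ be the set of values of $\sqrt N\,Y_N$ at which the estimator is strictly nearer to $\theta_0$ than to $\theta_1$. Consistency at $\theta_0$ gives $\Pi_0(E_N)\to1$, and hence $\Pi_1(E_N)\to1$ by absolute continuity. Consistency at $\theta_1$ would require $\Pi_1(E_N)\to0$.
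\end{proof}

\begin{remark}
Assumption \ref{as:L2} cannot be dropped from Theorem \ref{thm:rates}. Take $p=L=\alpha=1$, the filter $(1,0)$, $\Theta=[1,3]$, $\theta_0=2$ and $f_\theta=\theta f$, where $f$ is a continuous even probability density not in $L^2(\R)$. Then $|\hat\theta_N-\theta_0|^2=\min(Y_N^2,1)\ge Y_N^2-Y_N^4$. Since $\bar f\notin L^2$, formula \eqref{eq:v} gives $NE[Y_N^2]\to\infty$, while $E[Y_N^2]\to0$. The standard bound $E[Y_N^4]\le15(E[Y_N^2])^2$ for centered Gaussian quadratic forms then shows that $NE|\hat\theta_N-\theta_0|^2\to\infty$.
\end{remark}

\end{document}
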